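\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Limits of hypergraph clustering from the aggregate\\ similarity matrix under dependent layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a showed that a semidefinite program (SDP), applied to the aggregate similarity matrix, recovers the two communities of a symmetric multilayer hypergraph stochastic block model (HSBM) when an information quantity $I$ exceeds $1$. Their argument applies whenever each layer is an HSBM and the degree profiles of different layers are independent. We prove a matching lower bound for this class. If $I<1$, the class contains a model in which every estimator based on the similarity matrix fails. This holds if there are two or more layers, all identically distributed, or if each hyperedge size in use occurs in at least three layers, or if the number of layers is at least $24$ times the largest size. In the same cases, the SDP is minimax optimal under arbitrary dependence between layers, at a threshold that we compute. For at least $4(d-1)^2$ identically distributed $d$-uniform layers, the hard model can be made asymptotically pairwise independent. Pairwise independence cannot in general be strengthened to three-wise independence: for nonzero assortativity, we determine the optimal threshold under asymptotic $t$-wise independence for every $t\ge3$.

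\medskip\noindent\textbf{Keywords:} hypergraph SBM, multilayer, exact recovery, semidefinite programming, minimax lower bound, limited independence

\noindent\textbf{MSC2020:} 05C65, 05C80, 62C20, 62H30, 90C22
\end{abstract}

\section{Introduction}

Group interactions of several types are often summarized by one matrix, which counts how often each pair of nodes has interacted. In sparse block models with independent layers, this summary hides very little about the groups, since almost all of them can be read off as maximal cliques. An algorithm that uses only a quadratic form of the matrix therefore discards information, and is in general suboptimal. This conclusion relies on different layers almost never forming short cycles together, which is doubtful in applications.
\begin{enumerate}
\item \textbf{Dining groups.} People who share tables at one restaurant may also visit another one, seated in different combinations.
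\item \textbf{Scientific collaboration.} The coauthors of a researcher tend to meet again in grant proposals and on committees.
\end{enumerate}
We ask what the matrix reveals when each layer follows a block model but the layers need not be independent.

We start from the model of \cite{AAKL}. Fix a number of layers $M$, hyperedge sizes $d_1,\dots,d_M\ge2$, and constants $\alpha^{(m)}_r=\alpha^{(m)}_{d_m-r}>0$ for $0\le r\le d_m$. The number of nodes $N$ is even and tends to infinity. The label vector $\sigma$ is uniform among the vectors in $\{\pm1\}^N$ with zero sum. Given $\sigma$, the layer $A^{(m)}$ contains each $d_m$-set having $r$ nodes of label $-1$ independently with probability
\begin{equation}\label{eq:p}
 \frac{\alpha_r^{(m)}\log N}{\binom{N-1}{d_m-1}}.
\end{equation}
A \emph{coupling} is a sequence, indexed by $N$, of joint laws of $(\sigma,A^{(1)},\dots,A^{(M)})$ under which every pair $(\sigma,A^{(m)})$ has exactly this distribution. The \emph{independent model}, studied in \cite{AAKL}, is the coupling in which the layers are independent given $\sigma$.

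The aggregate similarity matrix $W=W(A)$ has zero diagonal and off-diagonal entries
\[
 W_{ij}=\sum_{m}\sum_{e\ni i,j}A^{(m)}_e .
\]
An estimator achieves \emph{exact recovery} if it equals $\pm\sigma$ with high probability, that is, with probability $1-o(1)$. We call a coupling \emph{hard} if every estimator based on $W$ equals $\pm\sigma$ with probability $o(1)$. Here the estimator may know the coupling and use unlimited computation.

The main theorem of \cite{AAKL} gives a sufficient condition $I>1$ for exact recovery by an SDP, and that paper leaves necessary conditions for later work. Its proof needs independence between the layers only for the degree profiles, which count the hyperedges of each composition at each node. We show that under this assumption, and with enough layers, no estimator based on $W$ can improve on the condition $I>1$. For a uniform hypergraph, three layers are enough.

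The mechanism is easy to see for hyperedges of size four. Arrange nine nodes in a $3\times3$ grid. Join a node $v$ to each row in one layer, and a node $u$ to each column in another. Each layer contains only a star, which is nothing unusual. However, $W$ does not change if $v$ takes the columns and $u$ takes the rows. So $W$ shows who the neighbours of $v$ are, but not how they are grouped.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:results} recalls the algorithm and states the results, and Section~\ref{sec:num} evaluates them in an example. The proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:concl} lists open questions.

\section{Related work}\label{sec:related}

For graphs with two symmetric communities, an SDP attains the optimal threshold for exact recovery \cite{HWX}. For homogeneous assortative uniform hypergraphs, Kim, Bandeira and Goemans \cite{KBG} showed that the SDP built from $W$ is not tight down to the optimal threshold when $d\ge4$. Gaudio and Joshi \cite{GJ} proved that it attains the min-bisection threshold. The extension to multilayer, non-uniform and disassortative models is due to \cite{AAKL}, and Wang \cite{Wang} obtained the same sufficient condition for spectral methods in homogeneous assortative non-uniform models.

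Sharp thresholds for a fully observed hypergraph are given in \cite{KBG,ZT,DW,Wang}. Bresler, Guo and Polyanskiy \cite{BGP} proved that a sparse uniform HSBM can be reconstructed from its projection, so that $W$ loses no information. Reconstruction thresholds were completed in \cite{BGPY}, and mixed hyperedge sizes are considered in \cite{MG}. In particular, $I>1$ is not a necessary condition in the independent model.

Dependent layers have been studied for graphs, for instance in \cite{BC,ADL,GRS}. These works concern spectral consistency, interactions with a joint law on each node pair, and correlated copies of a parent graph. Our setting differs from the preceding ones in three respects.
\begin{enumerate}
\item The lower bound of \cite{KBG} at $I=1$ concerns one estimator. Ours concerns all estimators based on $W$, in the worst case over a class of models.
\item We fix the law of each layer and optimize over joint laws, including those that correlate different node sets.
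\item Semirandom models, as in Moitra, Perry and Wein \cite{MPW}, let an adversary alter the law of the graph. In our hard models the law of every layer is unchanged.
\end{enumerate}

Several ideas are borrowed. Explaining the suboptimality of an SDP by its robustness follows \cite{MPW}. Nodes with ambiguous degree profiles are the usual obstruction to exact recovery \cite{AS}. Two set systems that cover the same pairs are called a trade in design theory \cite{HK}, where the grid above is a classical example, and a related exchange of two nodes appears in the ambiguous graphs of \cite{BGP}. What we need in addition are trades that reverse the apparent label of a node and remain invisible in each layer, or in each pair of layers.

\section{Algorithm and main results}\label{sec:results}

A \emph{kind} is a pair $(m,r)$ with $1\le m\le M$ and $0\le r\le d_m-1$. Let $Z_{i,m,r}$ count the hyperedges of layer $m$ that contain $i$ and exactly $r$ nodes of label $-\sigma_i$. We call $Z_i=(Z_{i,m,r})_{m,r}$ the \emph{degree profile} of $i$. Put
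\[
 \mu_{m,r}=2^{-(d_m-1)}\binom{d_m-1}{r}\alpha_r^{(m)},\qquad c_{m,r}=d_m-1-2r .
\]
Then $\E Z_i=(\mu+o(1))\log N$, and
\[
 D_i:=\sum_jW_{ij}\sigma_i\sigma_j=c\cdot Z_i .
\]
The assortativity and the information quantity of \cite{AAKL} are
\begin{equation}\label{eq:I}
 \xi=c\cdot\mu,\qquad I=\max_{\lambda\in\mathbb R}\ \sum_{m,r}\mu_{m,r}\bigl(1-e^{-\lambda c_{m,r}}\bigr).
\end{equation}

\medskip\noindent\textbf{Algorithm 1} \cite{KBG,AAKL}\textbf{.} Let $s=\sgn\xi$, with either sign allowed if $\xi=0$. Solve
\begin{equation}\label{eq:sdp}
 \text{maximize } s\langle W,X\rangle\quad\text{subject to } X\succeq0,\quad \one^TX\one=0,\quad X_{ii}=1\text{ for all }i,
\end{equation}
and return the signs of a leading eigenvector of the solution.
\medskip

We use two weakenings of independence. A coupling is \emph{degree-independent} if the arrays $Z^{(m)}=(Z_{i,m,r})_{i,r}$, $1\le m\le M$, are mutually independent given $\sigma$. It is \emph{asymptotically $t$-wise independent} if the joint law of $\sigma$ and any $t$ layers is within total variation distance $o(1)$ of their law in the independent model. We denote the latter class by $\cC_t$. Thus $\cC_1$ contains all couplings.

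Write $d_*=\max_md_m$. The lower bounds use the following conditions.
\begin{itemize}
\item[(A)] All layers have the same size and parameters, and $M\ge2$.
\item[(B)] Each hyperedge size that occurs does so in at least three layers.
\item[(C)] $M\ge24d_*$.
\item[(A$'$)] Condition (A) holds and $M\ge4(d_*-1)^2$.
\end{itemize}
Conditions (B) and (C) place no restriction on the parameters $\alpha^{(m)}_r$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] If $I>1$, then Algorithm 1 achieves exact recovery under every degree-independent coupling.
\item[(ii)] If $I<1$ and one of (A), (B), (C) holds, then there is a hard degree-independent coupling. Under (A$'$) it can also be chosen in $\cC_2$.
\end{enumerate}
\end{theorem}

Part (i) is the argument of \cite{AAKL}, and part (ii) is our main result. With high probability, the hard model is obtained from the independent model by changing only $O(\log^2N)$ of its $\Theta(N\log N)$ hyperedges.

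Next we drop degree-independence. For a nonnegative vector $z$ indexed by kinds and a set $S$ of layers, let
\[
 h_S(z)=\sum_{m\in S}\sum_r\Bigl(z_{m,r}\log\frac{z_{m,r}}{\mu_{m,r}}-z_{m,r}+\mu_{m,r}\Bigr),\qquad H_t(z)=\max_{|S|=t}h_S(z).
\]
Each summand is nonnegative. The function $H_t$ is continuous and convex, has compact sublevel sets, and vanishes at $\mu$. Let $\mathcal L$ be the space of real vectors $z$ with
\[
 \sum_{m:d_m=d}z_{m,r}=\sum_{m:d_m=d}z_{m,d-1-r}\quad\text{for all }d,r,
\]
and define
\[
 I_t=\min\{H_t(z):z\ge0,\ c\cdot z=0\},\qquad J_t=\min\{H_t(z):z\ge0,\ z\in\mathcal L\}.
\]
Since $c$ is orthogonal to $\mathcal L$, we have $I_t\le J_t$.

We also have $I_M=I$. Indeed, $H_M(z)+\lambda c\cdot z$ is minimized at $z_{m,r}=\mu_{m,r}e^{-\lambda c_{m,r}}$, where it equals the sum in \eqref{eq:I}. For the maximizing $\lambda$, this vector satisfies $c\cdot z=0$. Similarly, with $\bar\mu_{d,r}=\sum_{m:d_m=d}\mu_{m,r}$, direct minimization gives
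\[
 J:=J_M=\frac12\sum_{d,r}\bigl(\sqrt{\bar\mu_{d,r}}-\sqrt{\bar\mu_{d,d-1-r}}\bigr)^2 .
\]
Under (A), convexity allows us to choose minimizers that are the same in all layers. In that case $I_t=tI/M$ and $J_t=tJ/M$.

\begin{theorem}\label{thm:sdp}
Let $1\le t\le M$.
\begin{enumerate}
\item[(i)] If $I_t>1$, then under every coupling in $\cC_t$, with high probability $\sigma\sigma^T$ is the unique solution of \eqref{eq:sdp}. Hence Algorithm 1 achieves exact recovery.
\item[(ii)] If $I_t<1$, then under some coupling in $\cC_t$, with high probability $\sigma\sigma^T$ is not optimal in \eqref{eq:sdp}.
\item[(iii)] Suppose that $t=1$ and one of (A), (B), (C) holds, or that $t=2$ and (A$'$) holds. If $I_t<1$, then $\cC_t$ contains a hard coupling.
\end{enumerate}
\end{theorem}

In the cases of part (iii), Algorithm 1 is therefore minimax optimal among estimators based on $W$. The situation changes at $t=3$.

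\begin{theorem}\label{thm:three}
Let $t_0=\min(3,M)$ and $t_0\le t\le M$.
\begin{enumerate}
\item[(i)] If $J_t<1$, then $\cC_t$ contains a hard coupling.
\item[(ii)] If $J_t>1$ and $\xi\ne0$, then a polynomial-time estimator using $W$ and the model parameters achieves exact recovery under every coupling in $\cC_t$.
\item[(iii)] Let $J>1$ and $\xi\neq0$. Under every degree-independent coupling, exact recovery is possible from the multiset of hyperedges without their layer indices. If the coupling is also in $\cC_{t_0}$, it is possible from $W$.
\end{enumerate}
\end{theorem}

The case $t=M$ describes the independent model. It is what \cite{BGP,DW} lead one to expect, and we include it for comparison. Part (iii) has two consequences when $0<I<1<J$. First, the hyperedges of the hard model in Theorem~\ref{thm:main} do determine the communities, so the information is lost in passing to $W$. Second, $\cC_2$ cannot be replaced by $\cC_3$ in that theorem.

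Finally, the linear dependence on $d_*$ in (C) is necessary.

\begin{proposition}\label{prop:few}
Let $d\ge8$ be even and $1\le M\le d/4-1$. There is a model with $d_1=d$, $d_2=\dots=d_M=2$ and $I<1$ in which a single estimator based on $W$ achieves exact recovery under every coupling.
\end{proposition}

\section{Numerical illustrations}\label{sec:num}

Take $M=36$ identically distributed $4$-uniform layers, so that (A$'$) holds, with $\alpha_0=a$ and $\alpha_1=\alpha_2=4a$. This model is disassortative, and
\[
 \frac JM=\frac a8,\qquad
 \frac IM=\frac a8\max_\lambda\bigl\{5-e^{-3\lambda}-4e^{3\lambda}-24(\cosh\lambda-1)\bigr\}\approx0.6143\,\frac a8 .
\]
Table~\ref{tab} evaluates the thresholds given by the theorems. In the first and third rows, the SDP needs about $63\%$ more hyperedges than the best estimator in order to be tight. In the other rows it is optimal.

\begin{table}[ht]
\centering\small
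\caption{Critical value of $a$ for success under every coupling in a class. Pairwise and three-wise independence are meant asymptotically.}\label{tab}
\begin{tabular}{lrr}
\toprule
Class of couplings & SDP solution is $\sigma\sigma^T$ & Best estimator from $W$\\
\midrule
Independent & 0.36 & 0.22\\
Pairwise and degree-independent & 0.36 & 0.36\\
Three-wise independent & 4.34 & 2.67\\
Pairwise independent & 6.51 & 6.51\\
Arbitrary & 13.02 & 13.02\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:prelim} collects facts about independent layers, and Section~\ref{sec:upper} derives two criteria for recovery. Section~\ref{sec:plant} shows that certain small hypergraphs can be planted without being noticed. Section~\ref{sec:switch} constructs the hypergraphs that conceal a label. The proofs are assembled in Sections~\ref{sec:proofs} and~\ref{sec:few}. Unless stated otherwise, probabilities and expectations are conditional on $\sigma$, and all estimates are uniform in $\sigma$. We write $P_S$ for the law of the layers in $S$ in the independent model, and $P=P_{[M]}$.

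\subsection{Properties of independent layers}\label{sec:prelim}

A \emph{star} is a possibly empty family of hyperedges that all contain one node, the centre, and are otherwise disjoint. Its other nodes are \emph{leaves}.

\begin{lemma}\label{lem:ld}
The following hold under $P_S$.
\begin{enumerate}
\item[(i)] Uniformly over nonnegative integer vectors $n$ with entries $O(\log N)$, a given node has degree profile $n$ in the layers of $S$ with probability $N^{-h_S(n/\log N)+o(1)}$. The same estimate holds if its hyperedges must also form a star.
\item[(ii)] For each $\eta>0$, with high probability $h_S(Z_i/\log N)\le1+\eta$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinates of $Z_i$ are independent binomials $\mathrm{Bin}(R,p)$ with $R=\Omega(N)$ and $Rp=(\mu_{m,r}+o(1))\log N$. Such a variable equals $j=O(\log N)$ with probability $(1+o(1))e^{-Rp}(Rp)^j/j!$. Stirling's formula gives the first claim. Given the profile, the hyperedges at the node are uniformly chosen distinct sets of the prescribed kinds. They form a star with probability $1-O(\log^2N/N)$.

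For (ii), Chernoff's bound gives a constant $C$ such that a coordinate of $Z_i$ exceeds $C\log N$ with probability $o(1/N)$. Only $N^{o(1)}$ profiles remain, and a union bound using (i) completes the proof.
\end{proof}

Consequently,
\begin{equation}\label{eq:typ}
 \text{for each }\eta>0,\text{ with high probability }\ \max_iH_t(Z_i/\log N)\le1+\eta
\end{equation}
under every coupling in $\cC_t$. For $t=M$, \eqref{eq:typ} also holds under every degree-independent coupling.

\begin{lemma}[{\cite[Theorem 4]{LKC}, see \cite[Lemma 4]{AAKL}}]\label{lem:spec}
Let a $d$-uniform hypergraph have independent hyperedges with probabilities at most $c_0\log N/\binom{N-1}{d-1}$. With probability $1-O(N^{-11})$, its similarity matrix is within $C(d,c_0)\sqrt{\log N}$ of its mean in spectral norm.
\end{lemma}

By the triangle inequality, under every coupling we have with high probability
\begin{equation}\label{eq:spec}
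 \|W-\E W\|=O(\sqrt{\log N}).
\end{equation}
The mean does not depend on the coupling. Let $w_{\rm in}$ and $w_{\rm out}$ be its off-diagonal entries within and between communities. Both are $O(\log N/N)$, and
\begin{equation}\label{eq:mean}
 \E W=\frac{w_{\rm in}+w_{\rm out}}2\one\one^T+\frac{w_{\rm in}-w_{\rm out}}2\sigma\sigma^T-w_{\rm in}\mathrm{Id}.
\end{equation}
Computing $\E D_i$ shows that $N(w_{\rm in}-w_{\rm out})/2=(\xi+o(1))\log N$.

A \emph{short cycle} is a cycle of the node--hyperedge incidence graph that uses two or three hyperedges. Copies of a set in different layers count as different hyperedges.

\begin{lemma}\label{lem:sparse}
Under $P_S$, with high probability:
\begin{enumerate}
\item[(i)] each node belongs to at most three hyperedges that lie on short cycles;
\item[(ii)] each node set $Q$ with $|Q|\le d_*$ satisfies $\sum_e(|e\cap Q|-1)_+\le|Q|$, where the sum is over the hyperedges present.
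\end{enumerate}
\end{lemma}

\begin{proof}
A connected family of hyperedges whose incidence graph has two distinct cycles spans at most $\sum_e(|e|-1)-1$ nodes. By \eqref{eq:p}, the expected number of such families of any bounded size is $N^{-1+o(1)}$. Suppose there are none with at most $\max(6,d_*+1)$ hyperedges. Then the hyperedges at a node that lie on short cycles all lie on the same one, which proves (i). If (ii) failed, at most $|Q|+1$ hyperedges would witness the failure. Their incidence graph with $Q$ would have more edges than vertices, and hence a component with two cycles.
\end{proof}

\subsection{SDP analysis and local refinement}\label{sec:upper}

The next lemma uses the dual certificate of \cite{HWX,GJ,AAKL}.

\begin{lemma}\label{lem:sdp}
If $I_t>1$ and a coupling satisfies \eqref{eq:typ}, then with high probability $\sigma\sigma^T$ is the unique solution of \eqref{eq:sdp}.
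\end{lemma}

\begin{proof}
Choose $\eta>0$ with $1+\eta<I_t$. The set $\{H_t\le1+\eta\}$ is compact and convex, contains $\mu$, and avoids the hyperplane $c\cdot z=0$. Hence $s\,c\cdot z\ge\epsilon$ on this set for some $\epsilon>0$. So with high probability $sD_i\ge\epsilon\log N$ for all $i$.

Let $R=s(\operatorname{diag}(D_i)-W)$, so that $R\sigma=0$. Let $\Pi$ be the orthogonal projection onto $\{\one,\sigma\}^\perp$. Every feasible $X$ satisfies $X\one=0$, and therefore
\[
 s\langle W,\sigma\sigma^T-X\rangle=\langle R,X\rangle=\langle R,\Pi X\Pi\rangle
 \ge\bigl(\epsilon\log N-O(\sqrt{\log N})\bigr)\operatorname{tr}(\Pi X\Pi)
\]
by \eqref{eq:spec} and \eqref{eq:mean}. An optimal $X$ thus has $\Pi X\Pi=0$. Together with the constraints, this gives $X=\sigma\sigma^T$.
\end{proof}

\begin{lemma}\label{lem:iterate}
Let $\xi\ne0$ and $\eta>0$. Let $\Phi:\{\pm1\}^N\to\{\pm1\}^N$ be a map computed from the data. Suppose that with high probability, for all $x$, all $i$ and both $\tau\in\{\pm\sigma\}$,
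\begin{equation}\label{eq:rule}
 \sum_{j:x_j\ne\tau_j}W_{ij}\le\eta\log N\quad\Longrightarrow\quad\Phi_i(x)=\tau_i .
\end{equation}
Then a spectral estimate followed by $\lceil\log N\rceil$ applications of $\Phi$ achieves exact recovery.
\end{lemma}

\begin{proof}
Start from the signs of a leading eigenvector of $sW$ compressed to $\one^\perp$. By \eqref{eq:spec}, \eqref{eq:mean} and the Davis--Kahan theorem, they differ from some $\tau\in\{\pm\sigma\}$ in $O(N/\log N)$ places.

Suppose that $x$ has error set $T$ with $|T|=O(N/\log N)$. The entries of $(\E W)\one_T$ are $O(1)$. Thus $\Phi_i(x)\ne\tau_i$ forces $((W-\E W)\one_T)_i\ge\frac\eta2\log N$. By \eqref{eq:spec}, the number of such $i$ is $O(|T|/\log N)$. For large $N$, each application of $\Phi$ therefore divides the number of errors by at least three.
\end{proof}

\subsection{Planting}\label{sec:plant}

A \emph{pattern} is a finite multilayer hypergraph, with hyperedges of size $d_m$ in layer $m$, whose nodes carry labels $\pm1$. Some nodes may be marked as \emph{roots}. To \emph{plant} a pattern $F$, choose a uniformly random label-preserving injection $\phi$ of its nodes into $[N]$, delete all hyperedges that contain the image of a root, and add the hyperedges of $\phi(F)$. We denote this Markov kernel by $K_F$.

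A hyperedge is \emph{pendant} to a star if one of its nodes is a leaf of the star and its other nodes lie in no other hyperedge. A pattern is \emph{thin} if every component is either a star without roots, or a star whose centre is the only root of the component, together with pendant hyperedges.

A sequence of patterns is \emph{$z$-regular in $S$} if it uses only the layers in $S$, has $O(\log^2N)$ nodes, has bounded degrees at non-roots, and all its roots have the same degree profile $(z+o(1))\log N$ in those layers.

\begin{lemma}\label{lem:plant}
If $h_S(z)<1$ and $F$ is thin and $z$-regular in $S$, then $\tv(P_SK_F,P_S)=o(1)$.
\end{lemma}

\begin{proof}
Plant the components one after another, using independent injections. Their images are disjoint with probability $1-N^{-1+o(1)}$, and conditionally on this event the result has law $P_SK_F$. Markov kernels contract total variation, and there are $O(\log^2N)$ components. It therefore suffices to prove a bound $N^{-\Omega(1)}$ for one component. So assume that $F$ is connected. It then has $f=O(\log N)$ nodes, and it has bounded size if it has no root.

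Let $E_\phi$ be the event that $\phi(F)$ is present and that the image of the root, if there is one, lies in no other hyperedge. Planting with $\phi$ produces the law $P_S(\cdot\mid E_\phi)$, and $P_S(E_\phi)$ does not depend on $\phi$. Hence, for independent injections $\phi$ and $\phi'$,
\begin{equation}\label{eq:chi}
 1+\chi^2(P_SK_F\,\|\,P_S)=\E_{\phi,\phi'}\frac{P_S(E_\phi\cap E_{\phi'})}{P_S(E_\phi)^2}.
\end{equation}
For $e\in F$, write $p_e=\Theta(N^{1-|e|}\log N)$ for the probability of its image. We split the expectation into two parts.

\emph{There is no root, or its two images differ.} The hyperedges forbidden by both events contain both images of the root. They contribute a factor $1+O(\log N/N)$ to the ratio. Up to this factor, the ratio is at most $\prod_{e\in G}p_e^{-1}$, where $G=\{e\in F:\phi'(e)\in\phi(F)\}$.

All degrees in $G$ are bounded. For the root this holds because its image under $\phi'$ has bounded degree in $\phi(F)$. Since $F$ is a hypertree of bounded diameter, the components of $G$ have bounded size.

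Fix $\phi$ and a possible value of $G$. The probability that $\phi'$ maps all nodes of $G$ into the image of $\phi$ is at most $(3f/N)^{|V(G)|}$. A component of $G$ has $1+\sum_e(|e|-1)$ nodes. After multiplication by its factors $p_e^{-1}$, each component therefore contributes at most $N^{-1+o(1)}$. There are $N^{o(1)}$ possible components. Summing over $G$, including the empty family, bounds this part of \eqref{eq:chi} by $1+N^{-1+o(1)}$.

\emph{The two images of the root coincide.} Let $F_0$ be the star at the root. The events $E_\phi$ and $E_{\phi'}$ are disjoint unless $\phi(F_0)=\phi'(F_0)$. Let $R$ be the number of possible rooted images of $F_0$, all of which are equally likely. Let $q$ be the probability that the hyperedges at the centre of a given image are exactly those of the image. By Lemma~\ref{lem:ld}(i),
\[
 Rq=N^{1-h_S(z)+o(1)}.
\]
The two rooted images agree with probability $1/R$. In that case the ratio in \eqref{eq:chi} is at most $q^{-1}\prod p_e^{-1}$, with the product taken over the pendant hyperedges $e$ for which $\phi'(e)\in\phi(F)$.

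Condition on $\phi$ and on the restriction of $\phi'$ to $F_0$. Each pendant hyperedge has $|e|-1$ nodes of its own, and only boundedly many hyperedges of $\phi(F)$ contain the image of its point of attachment. Thus all members of a given set of pendant hyperedges are mapped into $\phi(F)$ with probability at most $\prod_eCN^{1-|e|}$. Summing over these sets bounds the expected product by $(1+O(1/\log N))^{O(\log N)}=O(1)$. This part of \eqref{eq:chi} is therefore $O(1/(Rq))=N^{-\Omega(1)}$.

The lemma follows from $\tv\le\sqrt{\chi^2}$.
\end{proof}

If we look only at degree profiles, thinness is not needed.

\begin{lemma}\label{lem:profiles}
Let $H_M(z)<1$, and let $F$ be $z$-regular in $[M]$. The laws of $(Z^{(1)},\dots,Z^{(M)})$ under $PK_F$ and under $P$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
We compare two further patterns. The pattern $F^*$ is a disjoint union of stars, one centred at each node $w$ of $F$. This star contains a copy of each hyperedge $e\ni w$, in which the nodes other than $w$ are replaced by new nodes with the same labels. Roots remain roots. The pattern $F^\circ$ consists of $F$ together with $|e|-1$ disjoint rootless copies of each hyperedge $e\in F$.

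For every incidence $w\in e$, both patterns contain exactly $|e|-1$ new nodes that play the role of $w$ in a copy of $e$. So there is a bijection between their nodes that preserves labels, roots and degree profiles. Plant them with corresponding injections into the same sample from $P$. The resulting arrays agree unless an added hyperedge was already present, which has probability $o(1)$.

Lemma~\ref{lem:plant} gives $\tv(PK_{F^*},P)=o(1)$. Planting the rootless copies first and applying the same lemma to them gives $\tv(PK_{F^\circ},PK_F)=o(1)$. The three comparisons prove the claim.
\end{proof}

Approximate marginals can be made exact.

\begin{lemma}\label{lem:exact}
Let $B=(B^{(1)},\dots,B^{(M)})$ be a random multilayer hypergraph such that the law of each $B^{(m)}$ is within $o(1)$ of $P_{\{m\}}$ in total variation. Then there is a coupling $A$ with $A=B$ with high probability. If the joint law of the degree arrays of $B$ is within $o(1)$ of their law under $P$, then $A$ can be chosen degree-independent.
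\end{lemma}

\begin{proof}
For the first claim, apply a maximal coupling to each layer. For the second, construct independent arrays $Y^{(1)},\dots,Y^{(M)}$ with the laws they have under $P$, equal to the arrays of $B$ with high probability. The law of $(Y^{(m)},B^{(m)})$ is within $o(1)$ of the law of $(Z^{(m)},A^{(m)})$ under $P$, and the first marginals agree. Hence the conditional law of $B^{(m)}$ given $Y^{(m)}=y$ is within $o(1)$ of $P_{\{m\}}(\cdot\mid Z^{(m)}=y)$ on average over $y$.

Generate $A^{(m)}$ from $(Y^{(m)},B^{(m)})$ by a maximal coupling of these conditional laws. Then $A^{(m)}$ has law $P_{\{m\}}$, its degree array is $Y^{(m)}$, and it equals $B^{(m)}$ with high probability.
\end{proof}

\subsection{Switches}\label{sec:switch}

A \emph{switch with profile $n$} is a pair of patterns $\Gamma^+,\Gamma^-$ on the same node set, with a single root $v$, such that:
\begin{itemize}
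\item $v$ has label $+1$ in $\Gamma^+$ and label $-1$ in $\Gamma^-$, and all other labels agree;
\item $v$ has degree profile $n$ in both patterns;
\item $W(\Gamma^+)=W(\Gamma^-)$.
\end{itemize}
The switch is \emph{$S$-thin} if both patterns are thin after the layers outside $S$ are deleted.

\begin{lemma}\label{lem:hard}
Let $z=\sum_ja_jn_j$, where $a_j\ge0$ and the $n_j$ are the profiles of finitely many fixed switches. Suppose that these switches are $S$-thin whenever $|S|\le t$. If $H_t(z)<1$, then $\cC_t$ contains a hard coupling. If $H_M(z)<1$, this coupling can be chosen degree-independent.
\end{lemma}

\begin{proof}
Take $\lfloor a_j\log N\rfloor$ copies of the $j$th switch, for each $j$, and identify all their roots. The result is a switch $\Gamma^\pm$ with profile $z\log N+O(1)$. It is $S$-thin for $|S|\le t$, and its non-roots have bounded degree.

Let $L=\lceil\log N\rceil$, and let $\varepsilon$ be uniform among the vectors in $\{\pm1\}^{2L}$ with zero sum. Obtain $B$ from the independent model by planting the disjoint union of $\Gamma^{\varepsilon_1},\dots,\Gamma^{\varepsilon_{2L}}$. By Lemma~\ref{lem:plant}, the layers of $B$ in any $S$ with $|S|\le t$ have law within $o(1)$ of $P_S$. Lemma~\ref{lem:exact} gives a coupling $A$ in $\cC_t$ that equals $B$ with high probability. If $H_M(z)<1$, Lemma~\ref{lem:profiles} allows us to make it degree-independent.

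To prove hardness, we let $\sigma$ be random again. Let $\mathcal R$ consist of the injection $\phi$, the labels of all nodes other than the $2L$ roots, and the original hyperedges $B_0$ that avoid the roots. The triple $(\varepsilon,\sigma,\phi)$ is uniform among all consistent triples, and the law of $B_0$ does not involve the labels of the roots. Hence $\varepsilon$ remains uniform given $\mathcal R$. The matrix
\[
 \widetilde W=W(B_0)+\sum_{l=1}^{2L}W\bigl(\phi(\Gamma^{\varepsilon_l})\bigr),
\]
in which the $l$th term refers to the $l$th copy, is a function of $\mathcal R$ because $W(\Gamma^+)=W(\Gamma^-)$. Given $\mathcal R$, a fixed vector equals $\pm\sigma$ for at most one value of $\varepsilon$. So an estimator based on $\widetilde W$ succeeds with probability at most $\binom{2L}{L}^{-1}$.

Finally, $W(B)=\widetilde W$ unless an added hyperedge was already present. Therefore $W(A)=\widetilde W$ with high probability.
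\end{proof}

It remains to construct switches. Write $\mathbf e_\kappa$ for the unit vector of a kind $\kappa$. Call a vector \emph{elementary} if it equals $\mathbf e_\kappa$ with $c_\kappa=0$, or $|c_{\kappa'}|\mathbf e_\kappa+c_\kappa\mathbf e_{\kappa'}$ with $c_\kappa>0>c_{\kappa'}$. Every $z\ge0$ with $c\cdot z=0$ is a nonnegative combination of elementary vectors. To see this, repeatedly subtract the largest possible multiple of an elementary vector supported within the support of $z$. An elementary vector involves at most two layers, and its entries sum to at most $2k$, where $k=d_*-1$.

\begin{lemma}\label{lem:switch}
Let $z\ge0$ and $c\cdot z=0$.
\begin{enumerate}
\item[(i)] Suppose that (B) or (C) holds, or that (A) holds and $z$ is the same in all layers. Then $z$ is a nonnegative combination of profiles of switches that are $S$-thin for $|S|=1$.
\item[(ii)] If (A$'$) holds and $z$ is the same in all layers, the switches can be chosen $S$-thin for $|S|\le2$.
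\end{enumerate}
\end{lemma}

\begin{proof}
Fix an elementary vector $n$, involving the layers $m$ and $m'$. If (A) holds and $z$ is the same in all layers, then $\sum_rc_{m,r}z_{m,r}=0$ for each $m$, so we need only the case $m=m'$.

Let $X^+$ be a star with profile $n$ whose centre $v$ has label $+1$. Write its hyperedges as $\{v\}\cup B$, where the blocks $B$ partition the set $U$ of leaves. The labels in $U$ sum to $c\cdot n=0$, so there is a label-reversing involution $\iota$ of $U$. Let $X^-$ consist of the hyperedges $\{v\}\cup\iota B$, each in the layer of $\{v\}\cup B$, and give $v$ the label $-1$. Then $v$ has profile $n$ in $X^-$ too. The matrices $W(X^+)$ and $W(X^-)$ have the same row at $v$. We add hyperedges avoiding $v$ to make the remaining entries agree. Auxiliary nodes receive the label $+1$.

\emph{Part (i) under (A) or (B).} Choose layers $\hat m,\hat m'\notin\{m,m'\}$, possibly equal, with $d_{\hat m}=d_m$ and $d_{\hat m'}=d_{m'}$. Let $u$ be a new node. For each block $B$ of layer $m$, add $\{u\}\cup\iota B$ to $X^+$ and $\{u\}\cup B$ to $X^-$, both in layer $\hat m$. If $m'\ne m$, treat the blocks of layer $m'$ in the same way, using layer $\hat m'$.

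Both resulting patterns cover each pair between $\{u,v\}$ and $U$ once. Inside $U$, both cover the pairs in the sets $B$ and in the sets $\iota B$, with multiplicity. So they form a switch. In each pattern, every layer is a star centred at $v$ or at $u$, as required.

\emph{Part (i) under (C).} We first equalize the row sums. For each $w\in U$ whose block is in layer $\ell$, take a new set $T_w$ of $d_\ell-1$ nodes. Add $\{\iota w\}\cup T_w$ to $X^+$ and $\{w\}\cup T_w$ to $X^-$, both in layer $\ell$. Within its layer, each added hyperedge is pendant or isolated. In each layer, every node now has the same degree in $X^+$ as in $X^-$. Every node other than $v$ has total degree at most two.

Thus $\Delta=W(X^+)-W(X^-)$ has zero row sums and vanishes on the row of $v$. The positive entries of each row sum to at most $2k$. Regard $\Delta$ as a multigraph with positive and negative edges. Pairing the positive and negative edges at each node decomposes it into closed alternating walks $a_1b_1a_2b_2\cdots a_qb_qa_1$, in which $a_jb_j$ is positive and $b_ja_{j+1}$ is negative. The nodes $a_j,b_j,a_{j+1}$ are distinct, since no pair carries both signs.

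Write $[ab]$ for the adjacency matrix of the edge $ab$. For each walk take a new node $u$. By telescoping, the contribution of the walk to $\Delta$ is the sum over $j$ of the terms
\begin{equation}\label{eq:term}
 [a_jb_j]-[b_ja_{j+1}]+[ua_{j+1}]-[ua_j].
\end{equation}

We cancel one such term using any two distinct layers $\ell,\ell'$. Take a grid of new nodes with rows of length $d_\ell-1$ and columns of length $d_{\ell'}-1$. Replace its corner node by $a_j$ in the first row and by $a_{j+1}$ in the first column. For all rows $R$ and columns $C$, add the following hyperedges:
\[
\begin{array}{c|cc}
 &\text{layer }\ell&\text{layer }\ell'\\\hline
 \text{to }X^+&\{u\}\cup R&\{b_j\}\cup C\\
 \text{to }X^-&\{b_j\}\cup R&\{u\}\cup C
\end{array}
\]
The pairs inside rows and columns are covered equally on both sides. So are the pairs between $\{u,b_j\}$ and the new grid nodes. What remains changes $W(X^+)-W(X^-)$ by the negative of \eqref{eq:term}. Doing this for all terms gives a switch.

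We still have to choose the layers. The walks visit each node at most $2k$ times, so it belongs to at most $4k$ of the triples $\{a_j,b_j,a_{j+1}\}$. Each triple therefore meets fewer than $12k$ others. Colour the terms greedily with $12k$ colours, so that terms of the same colour have disjoint triples. Since $M\ge24k+2$, we can assign disjoint ordered pairs $(\ell,\ell')$ of layers outside $\{m,m'\}$ to the colours. In both patterns, each of these layers is then a disjoint union of stars, centred at nodes $u$ or $b_j$. This proves (i).

\emph{Part (ii).} Now $m=m'$ and all blocks have size $k$. Replace $U$ by $U\times\mathbb Z_k$, with labels given by the first coordinate. For each block $B=\{w_0,\dots,w_{k-1}\}$ and each $j\in\mathbb Z_k$, put
\[
 B_j=B\times\{j\},\qquad B_j'=\{(\iota w_l,\,j+l):l\in\mathbb Z_k\}.
\]
Each of the two families partitions $U\times\mathbb Z_k$. The labels in $B'_j$ are the negatives of those in $B_j$. A set of one family meets a set of the other in at most one node.

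Take a new node $u$. Let $\Gamma^+$ consist of all sets $\{v\}\cup B_j$ and $\{u\}\cup B_j'$. Let $\Gamma^-$ consist of all sets $\{v\}\cup B'_j$ and $\{u\}\cup B_j$. As in the first construction, $W(\Gamma^+)=W(\Gamma^-)$. There are at most $2k^2$ pairs $(B,j)$, and $M\ge4k^2$. We can therefore give each pair two layers of its own, one for its hyperedge at $v$ and one for its hyperedge at $u$. Using the same assignment in both patterns gives a switch.

In each pattern, two layers together contain at most two hyperedges, and these share at most one node. Hence the switch is $S$-thin for $|S|\le2$. Finally, take all $M$ cyclic shifts of the assignment of layers. In every layer, the sum of their profiles is $k$ times the part of $n$ in layer $m$. Since $z$ is the same in all layers, it is a nonnegative combination of such sums.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:proofs}

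\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:sdp} with $t=M$. For (ii), let $z$ attain $I_M=I<1$, chosen to be the same in all layers if (A) holds. Apply Lemmas~\ref{lem:switch} and~\ref{lem:hard} with $t=1$, or with $t=2$ under (A$'$).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Part (i) is Lemma~\ref{lem:sdp}. Part (iii) follows from Lemmas~\ref{lem:switch} and~\ref{lem:hard}, applied to a vector attaining $I_t$, again chosen to be the same in all layers under (A).

For (ii), take a vector attaining $I_t$ and slightly increase a coordinate $\kappa$ with $sc_\kappa<0$. This gives $z$ with $H_t(z)<1$ and $s\,c\cdot z<0$. Plant two disjoint stars with profile $\lfloor z\log N\rfloor$, whose centres are roots of opposite labels. By Lemmas~\ref{lem:plant} and~\ref{lem:exact}, the result agrees with high probability with a coupling in $\cC_t$. The images $i,j$ of the roots satisfy $W_{ij}=0$. Exchanging their labels therefore increases $s\sigma^TW\sigma$ by $-4s(D_i+D_j)>0$.
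\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
(i) Every nonnegative vector in $\mathcal L$ is a nonnegative combination of vectors $\mathbf e_{m,r}+\mathbf e_{m',d-1-r}$ with $d_m=d_{m'}=d$. For such a vector, take disjoint $(d-1)$-sets $B$ and $B'$ with $r$ and $d-1-r$ labels $-1$, respectively. In $\Gamma^+$, put $\{v\}\cup B$ in layer $m$ and $\{v\}\cup B'$ in layer $m'$. In $\Gamma^-$, exchange the two layers. This is a switch with the required profile, and it is $S$-thin for every $S$. Now apply Lemma~\ref{lem:hard}.

(ii) and (iii). Assume $J_t>1$ and \eqref{eq:typ}, where $t=M$ in part (iii). Suppose first that the multiset of hyperedges is known. For small $\eta'>0$, the compact convex set $\{H_t\le1+\eta'\}$ avoids $\mathcal L$. So there is a vector $g\perp\mathcal L$ with $g\cdot z\ge1$ on this set. Orthogonality to $\mathcal L$ means that $g_{m,r}=g(d_m,r)$ depends on $m$ only through $d_m$, and that $g(d,d-1-r)=-g(d,r)$. Define
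\begin{equation}\label{eq:Phi}
 \Phi_i(x)=\sgn\sum_{e\ni i}g\bigl(|e|,\ \#\{j\in e\setminus\{i\}:x_j=-1\}\bigr),
\end{equation}
with ties broken arbitrarily. At $x=\tau\in\{\pm\sigma\}$, the sum equals $\tau_i\,g\cdot Z_i$, and with high probability $g\cdot Z_i\ge\log N$ for all $i$. Passing from $\tau$ to $x$ changes the sum by at most $2\|g\|_\infty\sum_{j:x_j\ne\tau_j}W_{ij}$. So \eqref{eq:rule} holds with $\eta=1/(4\|g\|_\infty)$, and Lemma~\ref{lem:iterate} applies.

Now let the coupling be in $\cC_{t_0}$. In \eqref{eq:Phi}, replace the hyperedges by the maximal cliques of the graph $\{ij:W_{ij}>0\}$ whose sizes are among the $d_m$. These can be listed in polynomial time. It suffices to show that only $O(1)$ terms change at each node.

Call a hyperedge bad if it lies on a short cycle. A short cycle involves at most $t_0$ layers. By Lemma~\ref{lem:sparse}(i), applied to each set of $t_0$ layers, with high probability each node belongs to $O(1)$ bad hyperedges.

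A repeated hyperedge is bad. Suppose that a hyperedge $e$ is not a maximal clique. Then some $w\notin e$ is adjacent to two nodes of $e$. The hyperedges covering these two pairs form a short cycle with $e$, so $e$ is bad.

Conversely, let $Q\ni i$ be a maximal clique that is not a hyperedge. For $w\in Q\setminus\{i\}$, choose a hyperedge $e\supseteq\{i,w\}$. By maximality, there is a node $u\in Q\setminus e$. It is adjacent to $i$ and $w$, so $e$ is bad as before. Hence $Q$ lies in the union of the bad hyperedges at $i$, which leaves $O(1)$ possibilities for $Q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:few}}\label{sec:few}

Call a hyperedge of the first layer \emph{pure} if all its labels agree, and \emph{balanced} if they sum to zero. Call all other hyperedges, including the edges of layers $2,\dots,M$, \emph{rare}. Give the rare hyperedges a common small parameter $\gamma>0$. Choose the two remaining parameters so that $\mu_{1,0}=10$ and $\xi=1$. This is possible because $c_{1,0}=d-1$ and $c_{1,d/2}=-1$, and it gives $\mu_{1,d/2}=10(d-1)-1+O(\gamma)$. The vector $z=\mu+\mathbf e_{1,d/2}$ has $c\cdot z=0$, so
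\[
 I\le H_M(z)\le\frac1{2\mu_{1,d/2}}<1.
\]

For small enough $\gamma$, the following hold with high probability under every coupling.
\begin{enumerate}
\item Each node lies in at least $2\log N$ pure hyperedges and in at most $\frac14\log N$ rare ones. This follows from Lemma~\ref{lem:ld}(ii) with $\eta=1$, applied to each layer.
\item Each layer satisfies the conclusions of Lemma~\ref{lem:sparse}.
\item With $n=\lceil\frac14\log N\rceil$, each $n$-set meets fewer than $2n$ hyperedges of the first layer in two or more nodes. The probability of failure is at most $N^n(Cn^2\log N/N)^{2n}=o(1)$.
\end{enumerate}

Let $Q$ be a $d$-clique of the graph of $W$. Let $e$ be a hyperedge of the first layer that maximizes $w=|e\cap Q|$. By Lemma~\ref{lem:sparse}(ii), the first layer covers at most $wd/2$ pairs of $Q$, and each other layer covers at most $d$. Hence
\begin{equation}\label{eq:w}
 w\ge d-2M+1\ge d/2+3.
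\end{equation}

For $x\in\{\pm1\}^N$ and $b\in\{\pm1\}$, consider the $d$-cliques $Q\ni i$ with $x=b$ on $Q\setminus\{i\}$. Let $T_i(x,b)$ be the largest number of them that pairwise meet only in $i$. Let $\Phi_i(x)$ be a value of $b$ that maximizes $T_i(x,b)$. We verify \eqref{eq:rule} with $\eta=1/4$. Under its hypothesis, the pure hyperedges at $i$ show that
\[
 T_i(x,\tau_i)\ge\tfrac74\log N-3 .
\]

Now take a family of cliques attaining $T_i(x,-\tau_i)$. Assign to each member $Q$ a hyperedge $e$ as above. By \eqref{eq:w}, different members receive different hyperedges.

If $i\in e$, then more than $d/2$ other nodes of $e$ have $x_j=-\tau_i$. So $e$ is rare or contains a node $j\neq i$ with $x_j\ne\tau_j$. There are at most $\frac12\log N$ such hyperedges.

If $i\notin e$, apply Lemma~\ref{lem:sparse}(ii) to $(e\cap Q)\cup\{i\}$. It shows that the first layer covers at most two pairs between $i$ and $e\cap Q$. Thus $e$ contains at least two of the at most $n$ neighbours of $i$ in layers $2,\dots,M$. There are fewer than $2n$ such hyperedges.

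Altogether $T_i(x,-\tau_i)\le\log N+2<T_i(x,\tau_i)$ for large $N$. Lemma~\ref{lem:iterate} completes the proof. \qed

\section{Conclusions}\label{sec:concl}

Under any of (A), (B), (C), the condition $I>1$ of \cite{AAKL} is the sharp threshold for recovery from the similarity matrix over degree-independent couplings. In these cases, a better guarantee must use more about the joint law of the layers than their degree profiles. For sufficiently many identically distributed layers, adding asymptotic pairwise independence does not help. For nonzero assortativity, adding three-wise independence restores the threshold $J$ of the independent model. Some questions remain.
\begin{itemize}
\item We do not know whether Theorem~\ref{thm:main}(ii) holds for two layers of equal size and arbitrary parameters. More generally, one could ask exactly which lists of sizes admit the lower bound for all parameters.
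\item Our lower bound at $I_2$ needs identically distributed layers, and its pairwise independence is asymptotic. The optimal threshold over $\cC_2$ for unequal layers is open.
\item Our hard models conceal $O(\log N)$ labels. It would be interesting to determine the minimax number of misclassified nodes below the threshold.
\end{itemize}

\end{document}
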